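# An exactly unbiased cross-validation criterion for stationary systems, with minimax accuracy for least-squares models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A cross-validation criterion is proposed for models that will be used during the $n$ instants following their estimation sample. It combines forward prediction errors from windows of different lengths, some with negative weights. For every stationary system and every estimation method with integrable losses, it is exactly unbiased for the risk of a model estimated from $n$ points fewer than the record contains.

Its accuracy is determined for well-conditioned least-squares models with a quadratic penalty, whose dimension may be proportional to the sample size. The system is assumed to be sign-symmetric and to satisfy a Poincaré inequality. No mixing condition and no true model are needed. Averaged over record lengths between $N$ and $2N$, the mean square error is $O(N^{-1}\log(N/n))$. A Gaussian ridge example shows that no statistic can improve this order. In the same example, with $n=1$, every data-independent splitting schema with nonnegative weights has worst-case average mean square error of order at least $N^{-1/2}$.

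## 1 INTRODUCTION AND REVIEW OF LITERATURE

Consider a stationary system $S$, one record of its data, and a collection of model structures. The structures need not be nested, and none of them need contain $S$. A model is to be estimated and then used during the next $n$ instants. We call its expected loss over those instants the *risk* of the structure.

Stoica, Eykhoff, Janssen and Söderström (1985) approached the choice of structure in this setting through two criteria. The first, $C_I$, leaves out one block of data at a time. The second, $C_{II}$, estimates from one block and checks on the others. They proposed, on heuristic grounds, that the intended horizon $n$ should determine the split. They closed by raising the possibility of other useful assessment schemata.

For independent data, leave-one-out validation (Stone, 1974) has two virtues. It is exactly unbiased for the risk with one point fewer, whatever the estimation method. For regularized regression its mean square error is also $O(1/N)$, even in high dimension (Rad et al., 2020).

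For dependent data these virtues come apart. Checking only on the last block is unbiased but noisy. Checking on many earlier blocks either shortens the estimation sample or replaces prediction by interpolation. Gaps around the check data help only when they exceed the memory of the system.

We construct a third criterion, $C_{III}$, and prove the following.

1. It is exactly unbiased under stationarity and integrability alone (Theorem 3.1).
2. For least-squares models, under assumptions A1–A3 below, its mean square error averaged over record lengths is $O(N^{-1}\log(N/n))$ (Theorem 4.1). The bound does not depend on how fast the system forgets.
3. This order is minimax, and the averaging cannot be omitted (Theorem 5.1).
4. For $n=1$, the corresponding worst-case error is at least of order $N^{-1/2}$ for every data-independent splitting schema with nonnegative weights. For $C_I$ and $C_{II}$ it does not tend to zero (Theorem 5.2).

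Table 1 lists the closest work. Signed weights that preserve unbiasedness under stationarity were used by Staněk (2021), at a fixed window length. Our telescoping over window lengths borrows the multilevel Monte Carlo idea (Giles, 2008). We know of no earlier determination of the minimax accuracy in this problem.

**TABLE 1** Review of the literature

| Reference | Remarks |
|---|---|
| Hjorth (1982), Dawid (1984) | Forward validation. Its expectation averages the risks at shorter estimation lengths. |
| Stoica et al. (1985) | Block criteria and their asymptotic relation to information criteria, at fixed dimension. |
| Burman et al. (1994), Racine (2000) | Gaps between estimation and check data, for weakly dependent series. |
| Ing and Wei (2005) | Efficient autoregressive order selection for predicting the observed realization, with orders small relative to the sample size. |
| Staněk (2021) | Best linear unbiased combination of in-sample and out-of-sample losses at a fixed window length. |
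| Atanasov et al. (2024) | High-dimensional ridge risk and corrected criteria, for Gaussian designs with separable covariance. Correlated check points are included. |
| Li (2026) | Conflict between estimation length, check coverage and causality, with an error bound for causal schemata having nonnegative weights. |

Section 2 states the assumptions. Section 3 introduces the criterion, and section 4 establishes its accuracy for least squares. The lower bounds are in section 5, and section 6 discusses the limits of the results.

## 2 PRELIMINARIES AND BASIC ASSUMPTIONS

The record $z_1,\dots,z_{kn}$ is divided into $k\ge4$ consecutive blocks of length $n$. Let $L(a,t)$ be the mean loss on block $t$ of the model estimated from blocks $a+1,\dots,t-1$. We call $a$ the *start*.

The estimation method and the loss are arbitrary. We require only that $L(a,t)$ is computed from blocks $a+1,\dots,t$ by a rule that is invariant under time shifts. Lagged signals may be included in $z_s$, and recursive filters are initialized at the beginning of the window.

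**A1:** The process $\{z_s\}$ is strictly stationary, and the losses used have finite expectations.

Under A1 the risk with $j$ estimation blocks,

$$R(j)=E\,L(a,a+j+1),\tag{2.1}$$

does not depend on $a$. Our target is $R(k-1)$.

In sections 4 and 5 we take $z_s=(x_s,y_s)\in\mathbb R^p\times\mathbb R$ and the loss $(y_s-x_s^T\theta)^2$. The estimate from a set $W$ of instants is

$$\hat\theta_W=H_W^{-1}X_W^Ty_W,\qquad H_W=X_W^TX_W+P,\tag{2.2}$$

where $P$ is a fixed positive semidefinite matrix, possibly zero.

Fix $K\ge4$ and put $N=Kn$. We consider records with $K<k\le2K$, and write

$$\operatorname{av}_k a_k=\frac1K\sum_{k=K+1}^{2K}a_k .$$

Let $Z=(X,y)$ collect the first $2N$ data. We use $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\|\phi\|_q=(E|\phi|^q)^{1/q}$.

**A2:** $Z$ and $-Z$ have the same distribution, and $\operatorname{var}\psi(Z)\le\kappa E|\nabla\psi(Z)|^2$ for smooth scalar functions $\psi$.

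**A3:** For every interval $W\subset\{1,\dots,2N\}$ of length at least $N/2$, the variable

$$\Xi_W=1+N^{-1/2}(\|X\|+|y|)+N\|H_W^{-1}\|$$

satisfies $E\,\Xi_W^{q_0}\le\mu$. Here $q_0$ is a sufficiently large numerical constant.

Throughout, $C$ denotes a constant depending only on $\kappa$ and $\mu$.

**Remark 2.1** Assumption A2 bounds the gain of the system, not its memory. It holds for zero-mean Gaussian data with bounded spectral density matrix. By the Gaussian Poincaré inequality (Ledoux, 2001), it also holds for the output of any odd nonlinear system that has finite incremental $\ell^2$-gain and is driven by white Gaussian noise. Forming regressors from $r$ lags multiplies $\kappa$ by at most $r+1$. The output need not be linear in the regressors, and feedback is allowed. ●

**Remark 2.2** For these systems, Gaussian concentration and a net argument bound every fixed moment of $\|X\|/\sqrt N$ and $|y|/\sqrt N$ when $p=O(N)$. Thus A3 holds if $P\succeq\lambda NI$ for a fixed $\lambda>0$.

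It also holds for $P=0$ and large $N$ if, in addition, $p\le N/4$ and the entries of $X$ are jointly Gaussian with covariance at least $\kappa^{-1}I$. Indeed, for a unit vector $\theta$, we have $\Pr(|X_W\theta|\le2\epsilon\sqrt N)\le(C\epsilon)^{\#W}$. An $\epsilon^{3/2}$-net, used on the event $\|X\|\le\sqrt{N/\epsilon}$, then gives, for small $\epsilon$,

$$\Pr(\sigma_{\min}(X_W)\le\epsilon\sqrt N)\le(C\epsilon^{1/4})^{\#W}+e^{-N/(C\epsilon)}.\qquad ●$$

We shall need a standard consequence of A2.

**Lemma 2.1** Let A2 hold, and let $\phi(Z)$ be smooth and vector-valued, with $\phi$ and its Jacobian $\nabla\phi$ of polynomial growth. For $q=4,8$,

$$\|\phi\|_q\le E|\phi|+C(E\|\nabla\phi\|^q)^{1/q}.\tag{2.3}$$

If $\phi$ is odd, then

$$\|\phi\|_q\le C\|\nabla\phi\|_q.\tag{2.4}$$

*Proof:* The Poincaré inequality implies that all moments of $Z$ are finite. For a centred scalar $\psi$, apply it to $\psi^{q/2}$ and use Hölder's inequality. This gives

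$$\|\psi\|_q^2\le\|\psi\|_{q/2}^2+\kappa(q/2)^2\|\nabla\psi\|_q^2.$$

Starting from A2, we obtain $\|\psi\|_q\le C\|\nabla\psi\|_q$ for $q=4,8$. Apply this to the centred version of $(\epsilon+|\phi|^2)^{1/2}$ and let $\epsilon\to0$ to get (2.3).

An odd $\phi$ has mean zero, so $E|\phi|^2\le\kappa E|\nabla\phi|^2$. Together with (2.3), this proves (2.4). ●

## 3 A THIRD CROSS-VALIDATION CRITERION

Let $b$ be the largest power of two not exceeding $k/4$. Define

$$\boxed{\begin{aligned}
C_{III}&=\frac1b\sum_{t=k-b+1}^{k}L(0,t)+\sum_{l=1,2,4,\dots,b/2}T_l,\\
T_l&=\frac1{2l}\sum_{t=k-l+1}^{k}\bigl[L(0,t)-L(l,t)\bigr].
\end{aligned}}\tag{3.1}$$

The second sum is empty if $b=1$. The first term is ordinary forward validation. The correction $T_l$ measures how the *oldest* $l$ blocks affect the prediction of the *newest* $l$ blocks. When $l$ is small there are few check data, but the two models being compared share almost all their estimation data.

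Every model is checked on data that follow its estimation sample. The criterion requires $2b-1<k/2$ fits, whereas $C_I$ requires $k$.

**Theorem 3.1** Under A1, $E\,C_{III}=R(k-1)$.

*Proof:* Put $\bar R_l=l^{-1}\sum_{j=k-l}^{k-1}R(j)$. By (2.1), the average of $L(0,t)$ over the last $l$ blocks has expectation $\bar R_l$. The average of $L(l,t)$ over those blocks has expectation

$$\frac1l\sum_{j=k-2l}^{k-l-1}R(j)=2\bar R_{2l}-\bar R_l.$$

Hence $ET_l=\bar R_l-\bar R_{2l}$. The sum telescopes, and $EC_{III}=\bar R_1=R(k-1)$. ●

**Remark 3.1** Suppose that $L(a,t)$ does not depend on the order of the estimation blocks. Its average over all $k!$ orderings of the record then depends only on $t-a$. The same telescoping shows that the average of $C_{III}$ over these orderings is exactly the leave-one-block-out criterion $C_I/(kn)$. Thus $C_I$ is what remains of $C_{III}$ when time order is discarded. ●

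For stable methods and short memory, the variance is easily bounded. Let $\mathcal F_t$ be generated by the data up to the end of block $t$.

**Theorem 3.2** Let A1 hold. Suppose that, for some $\sigma>0$ and some integer $\tau\ge1$, the losses in (3.1) satisfy

$$\operatorname{var}L(0,t)\le\sigma^2,\qquad E[L(0,t)-L(l,t)]^2\le\sigma^2l/k,$$

$$\operatorname{var}E[L(a,t)\mid\mathcal F_{t-\tau}]\le\sigma^2\tau/k.$$

Then

$$E[C_{III}-R(k-1)]^2\le(5+2\log_2b)^2\sigma^2\tau/k.$$

*Proof:* Subtract from each summand of $T_l$ its conditional expectation given $\mathcal F_{t-\tau}$. The remainders are uncorrelated at lags of at least $\tau$. Their average therefore has variance at most $(2\tau/l)\sigma^2l/k$. The average of the conditional expectations has standard deviation at most $2\sigma\sqrt{\tau/k}$.

Thus $T_l$ has standard deviation at most $2\sigma\sqrt{\tau/k}$. Since $b>k/8$, the same argument bounds the standard deviation of the first term of (3.1) by $5\sigma\sqrt{\tau/k}$. Add these bounds and use Theorem 3.1. ●

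The user need not know $\tau$. The bound is useless, however, when the memory is comparable to the record length. The next section covers that case.

## 4 ACCURACY WITHOUT MIXING ASSUMPTIONS

**Theorem 4.1** Let A1–A3 hold for the estimate (2.2). Then, for every $n\ge1$ and $K\ge4$,

$$\boxed{\operatorname{av}_kE[C_{III}-R(k-1)]^2\le C\,\frac{\log K}{N}.}\tag{4.1}$$

Two facts drive the proof. The influence of the oldest data on the newest predictions is bounded by a second difference of log-determinants, which telescopes over record lengths. Also, the gradients of the different corrections are nearly orthogonal.

*Proof:* By Theorem 3.1 it suffices to bound the variance. We may assume $P\succ0$, so that all functions below are smooth and of polynomial growth. The general case follows by using $P+\epsilon I$ and dominated convergence, which A3 justifies.

**Step 1: Reduction to the ends of the record.** Fix $k$. Let $\Gamma_l$ consist of the instants in the first $l$ and the last $l$ blocks. Put $\Gamma=\Gamma_b$, and let $M$ be the remaining interval. Its length is at least $N/2$, and every estimation window in (3.1) contains it.

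Write $\Xi=\Xi_M$. The notation $a\lesssim a'$ means $a\le C\,\Xi^c a'$ with a numerical exponent $c$. Only finitely many exponents occur, and these determine $q_0$. Powers of $\Xi$ are removed from expectations by Hölder's inequality.

Define

$$v=y_\Gamma-X_\Gamma\hat\theta_M,\qquad A=I+X_\Gamma H_M^{-1}X_\Gamma^T.$$

For a perturbation $dZ$ of the data, differentiation of (2.2) gives $|dH_M|\lesssim\sqrt N|dZ|$ and $|d\hat\theta_M|\lesssim N^{-1/2}|dZ|$. Also $|\hat\theta_M|\lesssim1$. Consequently

$$A\succeq I,\quad\|A\|\lesssim1,\quad|v|\lesssim\sqrt N,\quad|dv|\lesssim|dZ|,\quad|dA|\lesssim N^{-1/2}|dZ|.\tag{4.2}$$

As functions of $Z$, the vector $v$ is odd and the matrix $A$ is even.

For $U\subset\Gamma$, let $B_U$ be $(A_{UU})^{-1}$ padded with zeros. Then $\|B_U\|\le1$ and $dB_U=-B_U(dA)B_U$.

Consider a check block $t>k-b$ with a start $a\le b$, and write its estimation window as $M\cup U$. Let $f_t$ consist of the rows of $I-AB_U$ belonging to block $t$, and put $\alpha_t=B_Uv$. The matrix inversion lemma gives

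$$\hat\theta_{M\cup U}=\hat\theta_M+H_M^{-1}X_\Gamma^T\alpha_t.$$

The residual vector on block $t$ is therefore $e_t=f_tv$. The matrix $f_t$ is supported on the columns in $U$ and in block $t$. Moreover,

$$f_tA\text{ vanishes on the columns in }U,\qquad df_t=-f_t(dA)B_U.\tag{4.3}$$

Stack any of the $f_t$ with a common start into a matrix $F$, and put $e=Fv$. By (4.3), $FAF^T$ is block diagonal. Its blocks are the Schur complements

$$V_t=f_tAf_t^T=I+X_tH_{M\cup U}^{-1}X_t^T\preceq\|A\|I,$$

where $X_t$ contains the regressors of block $t$. Since $A\succeq I$, it follows that

$$\|F\|\lesssim1,\qquad|dF|\le|F\,dA|\lesssim N^{-1/2}|dZ|.\tag{4.4}$$

In particular, $|de|+|d\alpha_t|\lesssim|dZ|$. Both $e$ and $\alpha_t$ are odd. By (2.4), any subvector $\phi$ of either, with $\nu$ components, satisfies

$$\|\phi\|_8\le C\sqrt\nu.\tag{4.5}$$

The first term of (3.1) has the form $|e|^2/(bn)$, with $bn>N/8$. Its gradient has norm $\lesssim N^{-1/2}$, so its variance is at most $C/N$.

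**Step 2: The differential of a correction.** Fix a power of two $l\le b$. From now on, $F$ and $F'$ are the stacks for the last $l$ blocks with starts $0$ and $l$, respectively. Primes will indicate start $l$. Put

$$\bar\alpha=B_{\Gamma\setminus\Gamma_l}v,\qquad r=v-A\bar\alpha,\qquad Q=F^TF-F'^TF',\qquad u=Qr.$$

The vector $r$ is odd and supported on $\Gamma_l$, and $|dr|\lesssim|dZ|$. Hence $\|r\|_8\le C\sqrt{ln}$.

Every set $U$ used here contains $\Gamma\setminus\Gamma_l$. Therefore

$$e=Fr,\qquad\alpha_t-\bar\alpha=B_Ur,\qquad de=F\,(dv-dA\,\bar\alpha)+(dF)r,$$

and the same identities hold with primes. Since $u=F^Te-F'^Te'$ and $T_l=(|e|^2-|e'|^2)/(2ln)$, we obtain

$$du=Q\,(dv-dA\,\bar\alpha)+(dQ)r,\tag{4.6}$$

$$dT_l=\frac1{ln}\Bigl\{u^Tdv-\operatorname{tr}\bigl[dA\,(u\bar\alpha^T+\Psi)\bigr]\Bigr\},$$

where

$$\Psi=\sum_{t=k-l+1}^k\bigl[(\alpha_t-\bar\alpha)e_t^Tf_t-(\alpha_t'-\bar\alpha)e_t'^Tf_t'\bigr].$$

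Introduce the partitioned matrix

$$G_l=\frac1{ln}\bigl[\,u\ ,\ N^{-1/2}(u\bar\alpha^T+\Psi)\,\bigr].$$

By (4.2),

$$\Bigl|\nabla\sum_lT_l\Bigr|\lesssim\Bigl|\sum_lG_l\Bigr|.\tag{4.7}$$

**Step 3: Near-orthogonality.** Let $\Pi_j$ be the coordinate projection onto $\Gamma_j$. Both $Af_t^T$ and $A(\alpha_t-\bar\alpha)$ vanish outside $\Gamma_l$, as do their primed versions. Thus $AG_l=\Pi_lAG_l$.

For powers of two $j\le l$, this gives

$$|\operatorname{tr}G_l^TAG_j|\le\|A\|\,|\Pi_jG_l|\,|G_j|.$$

Taking $l=j$ and using $A\succeq I$ shows that $|G_j|\lesssim|\Pi_jG_j|$. Consequently

$$\Bigl|\sum_lG_l\Bigr|^2\le\sum_{j,l}\operatorname{tr}G_l^TAG_j\lesssim\sum_{j\le l}|\Pi_jG_j|\,|\Pi_jG_l|.\tag{4.8}$$

It remains to bound the outermost rows of each $G_l$.

**Step 4: A determinant bound.** Let $g(i)$ be the expectation of $\log\det H_W$ for a window of $i$ consecutive blocks. Define

$$\Delta_{ia}(k)=g(k-i)+g(k-a)-g(k)-g(k-i-a).$$

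Compare the matrices $f_t$ and $\tilde f_t$ with starts $0$ and $a\le b$. Their difference is supported on the set $U$ of the longer window. By (4.3),

$$\tilde V_t-V_t=(\tilde f_t-f_t)A(\tilde f_t-f_t)^T.$$

Concavity of $\log\det$ now gives

$$|\tilde f_t-f_t|^2\le\operatorname{tr}(\tilde V_t-V_t)\le\|A\|\,(\log\det\tilde V_t-\log\det V_t).$$

By the determinant lemma and stationarity,

$$E\log\det V_t=g(t)-g(t-1),\qquad E\log\det\tilde V_t=g(t-a)-g(t-a-1).$$

Sum over the last $i\le b$ blocks and apply the Cauchy–Schwarz inequality. We find that $\Delta_{ia}(k)\ge0$ and

$$E\Bigl[\Xi^c\Bigl(\sum_{t=k-i+1}^k|\tilde f_t-f_t|^2\Bigr)^{1/2}\Bigr]\le C\sqrt{\Delta_{ia}(k)}.\tag{4.9}$$

Now let $j\le l$. Only terms with $t>k-j$ contribute to the rows of $Q$ in the last $j$ blocks. These rows are controlled by (4.4) and (4.9) with $(i,a)=(j,l)$.

The rows of $Q$ in the first $j$ blocks equal $F_1^TF$, where $F_1$ consists of the corresponding columns of $F$. The stack with start $j$ vanishes on those columns. Hence $F_1$ is controlled by (4.9) with $(i,a)=(l,j)$.

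Since $\Delta_{jl}=\Delta_{lj}$, we conclude that

$$E|\Pi_jQ|\le C\sqrt{\Delta_{jl}(k)}.\tag{4.10}$$

**Step 5: The variance at a given length.** By (4.4), $|dQ|\lesssim N^{-1/2}|dZ|$. Thus (2.3) and (4.10) give

$$\|\Pi_jQ\|_8^2\le C\,[\Delta_{jl}(k)+1/N].$$

The vector $\Pi_ju$ is odd, and $\Pi_j$ has rank $2jn$. From (4.6),

$$|\nabla(\Pi_ju)|\lesssim|\Pi_jQ|+\sqrt{jn/N}\,|r|.$$

Applying (2.4), we get

$$\|\Pi_ju\|_4^2\le C\,[\Delta_{jl}(k)+jln^2/N].\tag{4.11}$$

Next, $\Pi_j\bar\alpha=0$ and $\|F\|+\|F'\|\lesssim1$. Hence

$$|\Pi_j\Psi|^2\lesssim\sum_{t=k-l+1}^k\bigl(|\Pi_j\alpha_t|^2|e_t|^2+|\Pi_j\alpha_t'|^2|e_t'|^2\bigr).$$

By (4.5), $E[\Xi^c|\Pi_j\Psi|^2]\le Cjln^2$. Combining this with (4.11) and $|\bar\alpha|\lesssim\sqrt N$ yields

$$E\bigl[\Xi^c|\Pi_jG_l|^2\bigr]\le C\eta_{jl}^2,\qquad\eta_{jl}^2=\frac{\Delta_{jl}(k)}{(ln)^2}+\frac{j}{lN}.$$

Assumption A2, together with (4.7) and (4.8), now gives

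$$\operatorname{var}C_{III}\le\frac CN+C\sum_{j\le l<b}\eta_{jj}\eta_{jl},\tag{4.12}$$

where $j$ and $l$ run over powers of two.

**Step 6: Averaging over lengths.** Fix $j\le l\le K/2$. This pair can occur only for $k\ge k_1=\max(K+1,4l)$. Set $\eta_{jl}=0$ for smaller $k$.

Put $\delta(i)=g(i)-g(i-j)\ge0$. If $i-j\ge K/2$ and $i\le2K$, the determinant lemma and A3 give $\delta(i)\le Cjn$. Since $\Delta_{jl}(k)=\delta(k-l)-\delta(k)$ and $k_1-2l\ge K/2$,

$$\sum_{k=k_1}^{2K}\Delta_{jl}(k)\le\sum_{i=k_1-l}^{k_1-1}\delta(i)\le Cjln.$$

Therefore

$$\operatorname{av}_k\eta_{jl}^2\le\frac{Cj}{lN}.\tag{4.13}$$

By the Cauchy–Schwarz inequality, $\operatorname{av}_k\eta_{jj}\eta_{jl}\le CN^{-1}\sqrt{j/l}$. For each $l$ the sum over $j$ is geometric, and there are at most $\log_2K$ values of $l$. Averaging (4.12) proves (4.1). ●

**Remark 4.1** Steps 4 and 6 adapt the idea of the Szegő–Verblunsky sum rule, in which a log-determinant controls a sum of squared partial correlations (Simon, 2005). Here it takes the place of a mixing condition. ●

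**Remark 4.2** One block of estimation data changes the risk little on average. Indeed, with $l=1$ we have $R(k-1)-R(k-2)=E(r^T\Pi_1u)/n$. By (4.11) and (4.13), the square of this difference has average at most $C/K$. ●

**Third cross-validation model structure selection rule:** Take the block length equal to the intended horizon, and select a structure that minimizes (3.1). ●

**Corollary 4.1** Consider $m$ structures of the form (2.2), each with its own regressors and penalty, and each satisfying A1–A3. Let $R_i$ be the risk $R(k-1)$ of structure $i$, and let $\hat\imath$ be the selected index. Then

$$\operatorname{av}_kE\bigl[R_{\hat\imath}-\min_iR_i\bigr]^2\le Cm\,\frac{\log K}{N}.$$

*Proof:* The difference is at most $2\max_i|C_{III}^{(i)}-R_i|$. Bound the squared maximum by the sum of squares and apply Theorem 4.1. ●

## 5 LOWER BOUNDS FOR OTHER ASSESSMENT SCHEMATA

Take $p=N$ and $P=\lambda NI$, where the numerical constant $\lambda$ is fixed in Lemma 5.1. For an integer $D$ with $N\le D<2N$, and for $|\rho|\le1/4$, define a zero-mean Gaussian system $S(D,\rho)$ as follows.

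The $p$ regressor processes and the output process are mutually independent and have unit variance. At lag $D$, each regressor has covariance $1/4$ and the output has covariance $\rho$. The covariances at all other positive lags vanish.

All spectral densities lie between $1/2$ and $3/2$. By Remarks 2.1 and 2.2, these systems satisfy A1–A3 with numerical constants.

Call two instants *partners* if they differ by $D$. In a record of at most $2N$ points, each instant has at most one partner.

**Lemma 5.1** There is a numerical $\lambda$ such that, for every instant $s$ and every set $W$ in such a record,

$$E(y_s-x_s^T\hat\theta_W)^2=\beta_0+\rho\beta,\qquad\Bigl|\beta+\frac{\chi}{2\lambda}\Bigr|\le\frac1{32\lambda}.\tag{5.1}$$

Here $\beta_0$ and $\beta$ do not depend on $\rho$. The number $\chi$ is one if $s$ has a partner in $W$, and zero otherwise.

*Proof:* The residual is $y_s-\gamma^Ty$, where $\gamma=X_WH_W^{-1}x_s$ is padded with zeros. The covariance of $y$ is $I+\rho\Omega$, where $\Omega$ is the adjacency matrix of the partner relation and $\|\Omega\|\le1$. By independence of $X$ and $y$,

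$$\beta=E[-2(\Omega\gamma)_s+\gamma^T\Omega\gamma].$$

Put $\xi=\|X\|^2/N$. Then $|\gamma|\le\xi/\lambda$ and

$$\|H_W^{-1}-(\lambda N)^{-1}I\|\le\xi/(\lambda^2N).$$

If $s$ has a partner $s'\in W$, it follows that $\gamma_{s'}$ differs from $x_{s'}^Tx_s/(\lambda N)$ by at most $\xi^2/\lambda^2$. The latter quantity has expectation $1/(4\lambda)$. If there is no such partner, $(\Omega\gamma)_s=0$.

Thus $|\beta+\chi/(2\lambda)|\le3E\xi^2/\lambda^2$. Since $E\xi^2$ is bounded by a numerical constant, a sufficiently large $\lambda$ gives (5.1). ●

In the rest of this section, $c$ denotes a positive numerical constant.

**Theorem 5.1** Let $n\ge1$ and $K\ge4$. For each $k$, let $\hat R_k$ be any statistic of the first $kn$ data. Then, for some system $S(N,\rho)$,

$$\operatorname{av}_kE[\hat R_k-R(k-1)]^2\ge c\,\frac{\log K}{N}.\tag{5.2}$$

Moreover, for some such system the mean square error at $k=K+1$ is at least $c/n$.

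*Proof:* Every instant of block $k$ has a partner in the preceding blocks. By Lemma 5.1, $R(k-1)$ is affine in $\rho$, with slope of magnitude at least $1/(4\lambda)$.

The record depends on $\rho$ only through $h=(k-K)n$ independent Gaussian pairs. Their Fisher information is $h(1+\rho^2)/(1-\rho^2)^2\le2h$.

Give $\rho$ the density $4\cos^2(2\pi\rho)$ on $[-1/4,1/4]$, whose Fisher information is $16\pi^2$. The van Trees inequality (Gill and Levit, 1995) states that the Bayes mean square error for $\rho$ is at least the reciprocal of the sum of the prior information and the mean sample information. Hence the Bayes mean square error of $\hat R_k$ is at least

$$\frac{(4\lambda)^{-2}}{2(k-K)n+16\pi^2}.$$

The prior is the same for every $k$. Averaging over $k$ proves (5.2), and taking $k=K+1$ proves the last assertion. ●

Theorems 4.1 and 5.1 show that the minimax order under A1–A3, for sufficiently large fixed $\kappa$ and $\mu$, is $N^{-1}\log K$. They also explain the averaging. For fixed $n$, no statistic is uniformly consistent at a prescribed record length.

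We finally compare $C_{III}$ with the customary schemata. Take $n=1$, so that $N=K$. For each $k$, consider a criterion

$$\hat R_k=\sum_iw_i\,(y_{s_i}-x_{s_i}^T\hat\theta_{W_i})^2,\qquad\sum_iw_i=1.\tag{5.3}$$

The finite list of weights, check instants and estimation sets is arbitrary, but does not depend on the data. It may be randomized.

**Theorem 5.2** Let $n=1$ and $N\ge24$.

(i) Suppose that the total absolute weight at each check instant is at most $3/k$. Then, for some $S(D,\pm1/4)$,

$$\operatorname{av}_kE[\hat R_k-R(k-1)]^2\ge c.$$

(ii) Suppose that $w_i\ge0$ and $s_i\notin W_i$ for all $i$. Then, for some $S(D,\pm1/4)$,

$$\operatorname{av}_kE[\hat R_k-R(k-1)]^2\ge cN^{-1/2}.$$

*Proof:* We bound averages over fixed finite families of systems. We may therefore condition on any randomization of the schema.

Let $\omega(h)$ be the total absolute weight on the first $h$ and the last $h$ instants. If $D=k-h$ with $h\ge1$, these are the only instants that have partners. The target $R(k-1)$ corresponds to $\chi=1$ in (5.1).

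In both cases $\sum_i|w_i|\le3$. If $\omega(h)\le1/2$, the bias of (5.3) is therefore affine in $\rho$ with slope at least

$$\frac1{2\lambda}-\frac1{4\lambda}-\frac4{32\lambda}=\frac1{8\lambda}.$$

Its square, averaged over $\rho=\pm1/4$, is at least

$$(32\lambda)^{-2}.\tag{5.4}$$

For (i), take $D=N$. If $1\le h=k-N\le N/12$, then $\omega(h)\le6h/k\le1/2$. Thus (5.4) applies to a fixed positive fraction of the lengths.

For (ii), put $h_0=\lfloor\sqrt N\rfloor$ and fix $k\ge N+h_0$. If $\omega(h_0)\le1/2$, then (5.4) applies to the delays $D=k-h_0,\dots,k-1$. These form a fraction $h_0/N$ of all the delays.

Suppose instead that $\omega(h_0)>1/2$. Given $X$, the criterion is a quadratic form $y^TBy$ with $B$ symmetric. Each residual has coefficient one at its own check instant, and all weights are nonnegative. Hence $B_{ss}$ is at least the total weight at $s$. Since $y$ is Gaussian with covariance at least $I/2$,

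$$\operatorname{var}(\hat R_k\mid X)\ge\tfrac12|B|^2\ge\tfrac12\sum_sB_{ss}^2\ge\frac1{16h_0}$$

for every $D$ and $\rho$.

In either case the mean square error, averaged over $D$ and the two signs, is at least $c/\sqrt N$. This holds for at least half of the lengths $k$. Averaging over $k$ and choosing the worst system completes the proof. ●

**Remark 5.1** Part (i) covers the normalized criteria $C_I$ and $C_{II}$ for any block length, with or without gaps. It also covers in-sample corrections of the type used by Burman et al. (1994). Part (ii) covers hold-out, rolling and expanding windows, and random splits. Among criteria of the form (5.3) with separate check and estimation data, negative weights are thus necessary for the minimax order. ●

## 6 CONCLUDING REMARKS

The criterion $C_{III}$ makes the link between block length and intended horizon exact, for every stationary system with integrable losses. For least-squares structures satisfying A1–A3, it attains the best possible worst-case accuracy on average over record lengths. It needs no gap, no noise model and no estimate of the memory.

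The unbiasedness result is more general than the accuracy result. Theorem 4.1 uses sign symmetry and a quadratic penalty. Its constant grows with the number of lags of each signal, so it covers many channels but not a lag length proportional to the record. For other estimation methods we have proved only the accuracy bound of Theorem 3.2, under its stability and memory conditions.

Corollary 4.1 concerns the identification of a structure with small risk. It does not account for dependence between the selection and the data that follow the record. Finally, the constants have not been optimized, and small-sample behaviour remains to be studied numerically.
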